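# Finite termination of a polytope algorithm for matrix families with a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guglielmi and Protasov proved that their polytope algorithm for the joint spectral radius terminates exactly when the candidate product is dominant and has a unique simple leading eigenvalue. Later versions allow finitely many dominant products. We remove both the finiteness of the set of optimal products and the simplicity of their leading eigenvalues. The family is enlarged by explicit extra matrices, and the usual iteration is then run from an arbitrary polytope. For an irreducible family and an optimal candidate, this algorithm terminates for all sufficiently fine choices of its two parameters if and only if 1 is isolated among the eigenvalues of all normalized products. We also bound the number of iterations. Finally, we show that every bounded matrix semigroup with this spectral property has an invariant polytope, whose number of vertices is bounded in terms of the dimension and the gap.

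**AMS subject classification:** 15A60, 15A18, 52B11, 20M20.

## 1. Introduction and background

Let $\mathcal M=\{A_1,\dots,A_m\}$ be a family of real $d\times d$ matrices, and let $\mathcal M^n$ be the set of their products of length $n$. The *joint spectral radius* (JSR) is
$$\widehat\rho(\mathcal M)=\lim_{n\to\infty}\max_{B\in\mathcal M^n}\|B\|^{1/n}.$$
A product $\Pi\in\mathcal M^n$ is *spectrum maximizing* (an s.m.p.) if $\rho(\Pi)^{1/n}=\widehat\rho(\mathcal M)$. To certify this for a candidate with $\rho(\Pi)>0$, one passes to the normalized family $\widetilde{\mathcal M}=\rho(\Pi)^{-1/n}\mathcal M$. One then looks for an *invariant polytope*, that is, a polytope $P$ with $AP\subset P$ for all $A\in\widetilde{\mathcal M}$. Such a polytope is the unit ball of an extremal norm.

Guglielmi and Protasov [5] construct $P$ from the orbit of a leading eigenvector of $\Pi$. They call $\Pi$ *dominant* if, for some $q<1$, every product of $\widetilde{\mathcal M}$ other than the powers of the normalized $\Pi$ and of its cyclic permutations has spectral radius below $q$. Their main theorem, which is related to the earlier sufficient conditions in [7], is the following.

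**Theorem A** [5, Theorem 4]. *For an irreducible family, the polytope algorithm stops after finitely many steps exactly when $\Pi$ is dominant and has a unique simple leading eigenvalue.*

In [6, Theorems 1 and 2] they extend this to finitely many dominant products, each with a unique simple leading eigenvalue, by balancing the eigenvectors. Mejstrik's improved algorithm has the same criterion [10, Theorem 4.2]. Families with infinitely many s.m.p.'s are listed in [10, §4.3] among those on which it does not terminate. Nonreal leading eigenvalues are treated by complex or elliptic polytopes [7, 12]. The tree-based methods of [13, 14] give certificates of another kind, and we know of no spectral criterion for their termination.

Theorem A is sharp for its algorithm, so a wider class of families requires a change of algorithm. When there are infinitely many s.m.p.'s, their leading eigenvectors may fill a fractal whose convex hull is not a polytope. No balancing can repair this (Example 1). We therefore enlarge the family by small perturbations of spectral projectors, in directions along which the JSR does not increase.

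Our results are these.

(i) We give a new algorithm, Algorithm (E), which needs no balancing and may start from any polytope.

(ii) We prove a necessary and sufficient condition for its termination (Theorem 1). Dominance and simplicity are replaced by the requirement that the eigenvalues of the normalized products do not accumulate at 1. There may be infinitely many s.m.p.'s, leading eigenvalues may be multiple or non-unique, and the family may be reducible as long as its normalized products are bounded.

(iii) We show that the same condition characterizes the families with a *strictly* invariant polytope. It also gives a bound on the number of iterations that does not depend on the number of matrices.

(iv) We extend the existence of invariant polytopes to semigroups that need not be finitely generated, with a uniform bound on the number of vertices (Theorem 2).

These are results on termination in exact arithmetic. The bounds come from Ramsey's theorem and are very large, and we make no claim about practical speed. We do not address the conjecture that termination holds for almost every family.

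Several tools are borrowed. The main loop is that of [5], except that boundary points are discarded, a variant also mentioned there. Extra initial vertices appear in [6], and additional input matrices in [11]. Our equivalence relation on products is a syntactic congruence, as in automata theory. We rely on Simon's factorization forest theorem [15]. Its use in Lemma 2(iii) follows the idea of the lower bound lemma for leaktight probabilistic automata [3].

Section 2 describes the algorithm, Section 3 states the criterion, and Section 4 gives examples. The main proofs are in the Appendix.

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is its operator norm. We write $\mathrm{co}_s(\mathcal V)=\mathrm{co}(\mathcal V\cup-\mathcal V)$. A *polytope in* $\mathbb R^d$ means $\mathrm{co}_s(\mathcal V)$ for a finite spanning set $\mathcal V$. For a matrix $X$, let $\mu(X)\ge0$ be the algebraic multiplicity of the eigenvalue 1. Let $E(X)$ be the corresponding spectral projector, which has rank $\mu(X)$.

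We use two known facts about finite families with JSR equal to 1.

**(F1)** If the family is irreducible, it has an extremal norm, so its products are bounded [1].

**(F2)** If it has an invariant polytope, it has an s.m.p. [8, 9].

## 2. Computing the joint spectral radius with extra matrices

Let $\mathcal S$ be the set of all products of $\widetilde{\mathcal M}$, including the empty product $I$. Let $\mathcal S_l$ consist of the products of length at most $l$. Write
$$X\equiv_l Y\quad\text{if}\quad \mu(BX)=\mu(BY)\ \text{ for all } B\in\mathcal S_l .$$

A basis $\{N_i\}$ of a linear space of matrices is *regular* if it is orthogonal for the Frobenius inner product and its elements have Frobenius norms in $[1,2]$. For such a basis,
$$\|N_i\|\le2,\qquad \sum|\alpha_i|\le d^2\,\Big\|\sum\alpha_iN_i\Big\|. \tag{1}$$

### 2.1. Algorithm (E)

`Initialization.` Choose a candidate $\Pi$, parameters $\tau\in(0,1)$ and $l\in\mathbb N$, and a finite set $\mathcal V_0$ spanning $\mathbb R^d$. Put $\mathcal U_0=\mathcal V_0$.

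For every $U\in\mathcal S_l$ with $U\equiv_lU^2$, put $E=E(U)$ and $k=\mu(U)$, and choose a regular basis of
$$\mathcal N_U=\mathrm{span}\{X-U:\ X\in\mathcal S_l,\ X\equiv_lU\}.$$
With $N$ running over this basis, form the *extra matrices*
$$E,\qquad E\pm\tau^{2k+1}NE,\qquad E\pm\tau^{2k+1}EN,\qquad E\pm\tau^{2k+2}N. \tag{2}$$
Let $\mathcal B$ consist of $\widetilde{\mathcal M}$ and all the extra matrices.

`Main loop.` For $j=1,2,\dots$, start with $\mathcal V_j=\mathcal V_{j-1}$ and $\mathcal U_j=\emptyset$. For each $v\in\mathcal U_{j-1}$ and $B\in\mathcal B$, test by linear programming whether $Bv\in\mathrm{co}_s(\mathcal V_j)$. If it is not, add $Bv$ to $\mathcal V_j$ and to $\mathcal U_j$.

If $\mathcal U_j=\emptyset$ after all pairs have been tested, stop and return $P=\mathrm{co}_s(\mathcal V_j)$.

`End of Algorithm (E).`

### 2.2. Explanations

Let $P_j=\mathrm{co}_s(\mathcal V_j)$, and let $\mathcal B_j$ be the set of products of at most $j$ matrices from $\mathcal B$.

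**Lemma 1.** *We have $P_j=\mathrm{co}_s(\mathcal B_j\mathcal V_0)$. If the algorithm terminates, then $P$ is invariant under $\mathcal B$, and $\Pi$ is an s.m.p. If $\mathcal B_n\subset\mathrm{co}\,\mathcal B_{n-1}$, then the algorithm terminates within $n$ iterations.*

*Proof.* Clearly $\mathcal V_j\subset\mathcal B_j\mathcal V_0$. By the end of step $j$, the images of all points of $\mathcal V_{j-1}$ have been tested, so $\mathcal BP_{j-1}\subset P_j$. Induction gives the formula. The algorithm stops exactly when $P_j=P_{j-1}$, and the other assertions follow. $\square$

The relations $\equiv_l$ approximate the following one. For a semigroup of matrices $\Gamma$ containing $I$, and for $X,Y\in\Gamma$, write
$$X\equiv Y\quad\text{if}\quad\mu(BX)=\mu(BY)\ \text{ for all }B\in\Gamma. \tag{3}$$
Since $\mu(BCXD)=\mu(DBCX)$, this relation is a congruence, so its classes form a semigroup. A class $\mathcal C$ is *idempotent* if $\mathcal C\mathcal C\subset\mathcal C$.

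We denote the affine hull of a class by $\mathrm{aff}\,\mathcal C$, and the linear space parallel to it by $\mathcal N(\mathcal C)$. By bilinearity,
$$\mathcal C\mathcal C'\subset\mathcal C''\quad\Longrightarrow\quad(\mathrm{aff}\,\mathcal C)(\mathrm{aff}\,\mathcal C')\subset\mathrm{aff}\,\mathcal C''. \tag{4}$$

The algorithm works for two reasons. Under the condition of the next section, perturbations inside these affine hulls do not accumulate along a product, however long it is. Moreover, every long product contains either a block that can be deleted or a block lying in the convex hull of the matrices (2).

## 3. The criterion for finite termination of Algorithm (E)

**Definition 1.** A set of matrices has *gap* $r\in(0,1)$ if none of its elements has an eigenvalue $\lambda\in\mathbb C$ with $0<|\lambda-1|<r$.

To each facet of a polytope we attach the linear functional $f$ that equals 1 on that facet.

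**Definition 2.** A polytope is *strictly invariant* if there is $q<1$ such that, for every vertex $v$, every facet functional $f$ and every $X\in\mathcal S$, either $f(Xv)=1$ or $f(Xv)\le q$.

**Theorem 1.** *For any finite family $\mathcal M$ and any candidate $\Pi$ with $\rho(\Pi)>0$, the following are equivalent.*

*(a) The semigroup $\mathcal S$ is bounded and has a gap.*

*(b) There is $\tau_0>0$ such that, for every $\tau\le\tau_0$ and all sufficiently large $l$, Algorithm (E) terminates from every initial set $\mathcal V_0$.*

*(c) For some $\tau$ and some $\mathcal V_0$, Algorithm (E) terminates for infinitely many $l$.*

*(d) The family $\widetilde{\mathcal M}$ has a strictly invariant polytope.*

*If $\mathcal S$ has gap $r$ and $\|X\|\le\beta$ on $\mathcal S$, then $\tau_0$ can be chosen to depend only on $d,\beta,r$. The number of iterations in (b) is then bounded in terms of $d,\beta,r,\tau$.*

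The proof is given in the Appendix. Together with (F1), it yields the counterpart of Theorem A.

**Corollary 1.** *For an irreducible family, (b) holds if and only if $\Pi$ is an s.m.p. and 1 is an isolated point of the set of eigenvalues of the matrices in $\mathcal S$.*

The candidate and the parameters can be eliminated.

**Corollary 2.** *There is a procedure whose only input is a finite family $\mathcal M$ with real algebraic entries, and which halts if and only if $\widehat\rho(\mathcal M)>0$ and the semigroup generated by $\mathcal M/\widehat\rho(\mathcal M)$ is bounded and has a gap. It returns the exact JSR, an extremal polytope norm, and a finite automaton that recognizes all s.m.p.'s.*

The existence of a polytope does not require finite generation.

**Theorem 2.** *Every bounded semigroup of real $d\times d$ matrices with gap $r$ has an invariant polytope with at most $F(d,r)$ vertices, where $F$ depends on nothing else. Moreover, every invariant convex body symmetric about the origin is a Hausdorff limit of invariant polytopes.*

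**Remark 1.** A bounded semigroup has a gap if and only if there are $q<1$ and $\nu\in\mathbb N$ such that every eigenvalue of every element satisfies
$$|\lambda|\le q\quad\text{or}\quad\lambda^\nu=1. \tag{5}$$
Clearly (5) gives a gap. Conversely, suppose the gap is $r$. By the pigeonhole principle there is $n_0$ such that every unimodular $\omega$ satisfies $|\omega^n-1|<r/2$ for some $1\le n\le n_0$. Choose $q<1$ with $q^{n_0}>1-r/2$. If $q<|\lambda|\le1$, then $|\lambda^n-1|<r$ for some $n\le n_0$, and hence $\lambda^n=1$. So we may take $\nu=n_0!$.

**Remark 2.** Condition (5) holds if there are finitely many dominant products whose normalized leading eigenvalues are roots of unity, of any multiplicities. Thus Theorem 1 covers every family for which the real polytope algorithms of [5, 6, 10] terminate according to their criteria.

The restriction to roots of unity cannot be avoided for real polytopes. Suppose $XP\subset P$, and let $Q$ be the spectral projector of $X$ for its unimodular eigenvalues. Then $X$ maps $QP$ into itself and preserves volume in $\mathrm{Im}\,Q$. It therefore permutes the vertices of $QP$.

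**Remark 3.** A complex family can be regarded as a real family in dimension $2d$, with the same gap. A complex family satisfying the conditions of Theorem A acquires a gap once all its matrices are multiplied by a unimodular scalar that makes the leading eigenvalue of $\Pi$ positive.

## 4. Illustrative examples

**Example 1. Infinitely many s.m.p.'s.** Let $R$ be the rotation of the plane through $\arccos\frac35$, which is an irrational multiple of $\pi$. For $(x,z)\in\mathbb R^2\times\mathbb R$, put
$$A_{1,2}(x,z)=\big(\tfrac12Rx\pm ze_1,\ z\big),\qquad A_3(x,z)=\big(0,\ \tfrac14x_1\big).$$
The only nontrivial invariant subspaces of $A_1$ are the plane $z=0$ and an eigenline. The first is not preserved by $A_3$, and the second is not preserved by $A_2$. So the family is irreducible.

In the norm $\max\{|x|/2,|z|\}$, the matrices $A_1,A_2$ have norm 1, and $A_3$ has norm $1/2$. A product of length $n$ in $A_1,A_2$ has the eigenvalue 1 and two eigenvalues of modulus $2^{-n}$. Hence every such product is an s.m.p. Products containing $A_3$ have spectral radius at most $1/2$. The semigroup thus has gap $1/2$, and Theorem 1 applies.

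In contrast, the iteration with $A_1,A_2,A_3$ never stops when started from finitely many multiples of leading eigenvectors of s.m.p.'s. This remains true if boundary points are discarded and the projectors $E(U)$ are added to the family.

To see this, let $T=\{\sum_{i\ge0}\pm2^{-i}R^ie_1\}$ be the attractor of the maps $x\mapsto\frac12Rx\pm e_1$. The starting vectors have the form $z(p,1)$ with $p\in T$. This form, and the value of $z$, are preserved by $A_1$, $A_2$ and the nonzero projectors. Scale so that the largest initial $|z|$ is 1. Every point obtained with the help of $A_3$ then has norm at most $1/2$.

If the iteration stopped, the section of the result by the plane $z=1$ would be a polygon with vertices in $T$, invariant under both maps. It would contain $T$, and so it would equal $\mathrm{co}\,T$. But $\mathrm{co}\,T$ is a Minkowski sum of infinitely many pairwise nonparallel segments, so it is not a polygon.

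**Example 2. A gap for spectral radii is not enough.** By [2], there is a pair $B_1,B_2$ of real $2\times2$ matrices with JSR 1 and no s.m.p. A triangular pair has an s.m.p., so this pair is irreducible and has an extremal norm $|\cdot|_*$.

Give $\mathbb R^3$ the norm $\max\{|x|_*,|z|\}$. Take the two matrices $\mathrm{diag}(B_i,1)$, together with the nine matrix units scaled to have norm $1/2$. This family is irreducible. Each nonempty product either has spectral radius at most $1/2$ or has the unique simple leading eigenvalue 1.

Nevertheless, there is no invariant polytope. Its section by $z=0$ would be invariant under $B_1$ and $B_2$, contradicting (F2). So the literal extension of dominance to infinitely many products fails, and Definition 1 has to involve all eigenvalues.

**Example 3. Strictness is needed in (d).** The matrices
$$A_1=\begin{pmatrix}1/2&0\\1/2&1\end{pmatrix},\qquad A_2=\begin{pmatrix}0&1\\0&0\end{pmatrix}$$
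have JSR 1 and preserve the unit ball of $\ell^1$. There is no gap, since $A_2A_1^n$ has the eigenvalue $1-2^{-n}$.

## 5. Appendix

Throughout, $\sigma=\tau^{2d+2}$. Both directions of the proof use the following result.

**Theorem B** (Simon [15]). *Let $M$ be a finite semigroup. Every nonempty finite sequence in $M$ is the sequence of leaf labels of an ordered rooted tree of height at most $9|M|$ with the following properties. Each inner node is labelled by the product of the labels of its children. It has either two children, or more than two children that all carry the same idempotent label.*

### 5.1. Proof of Theorem 1: necessity

Let $P$ be an invariant polytope for $\widetilde{\mathcal M}$, and put
$$\mathcal D=\{X: XP\subset P\}.$$
This is a semigroup containing $\mathcal S$. It is also a compact convex set, defined by the finitely many inequalities $f(Xv)\le1$. Each $X\in\mathcal D$ has bounded powers, so
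$$E(X)=\lim_{n\to\infty}\tfrac1n(X+\dots+X^n)\in\mathcal D. \tag{6}$$

Write $Y\preceq X$ if $Y$ lies in the smallest face of $\mathcal D$ containing $X$. Equivalently, $X\in\theta Y+(1-\theta)\mathcal D$ for some $\theta\in(0,1]$. The second description shows that $Y\preceq X$ and $Y'\preceq X'$ imply $YY'\preceq XX'$.

Write $X\sim Y$ if $X\preceq Y\preceq X$. This means that the same defining inequalities are equalities for $X$ and for $Y$. Thus $\sim$ is a congruence on $\mathcal D$ with finitely many classes.

**Lemma 2.** *(i) If $E\in\mathcal D$ is idempotent, $EXE=E$ and $Y\preceq X$, then $EYE=E$.*

*(ii) If $X\sim Y$, then $\mu(X)=\mu(Y)$.*

*(iii) The polytope $P$ is strictly invariant provided that*
$$\text{every idempotent $\sim$-class meeting $\mathcal S$ contains some $U\in\mathcal S$ with }E(U)\sim U. \tag{7}$$

*Proof.* (i) We have $E=\theta EYE+(1-\theta)EZE$ for some $Z\in\mathcal D$ and $\theta>0$. Both $EYE$ and $EZE$ map $EP$ into itself. Hence $EYE$ fixes every vertex of $EP$. These vertices span $\mathrm{Im}\,E$.

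(ii) Let $E=E(X)$. Since $EX^nE=E$ and $Y^n\preceq X^n$, part (i) gives $EY^nE=E$. By (6), $E\,E(Y)\,E=E$, so $\mu(Y)\ge\mu(X)$. The reverse inequality follows by symmetry.

(iii) Fix a reference point $Z$ in each class meeting $\mathcal S$. In an idempotent class, take $Z=E(U)$ from (7). For $X$ in the class of $Z$, let $t(X)>0$ be the largest $t\le1$ with $X\in tZ+(1-t)\mathcal D$.

Let $c>0$ be the minimum of $t(ZZ')$ over all pairs of reference points. Then
$$t(XX')\ge c\,t(X)\,t(X').$$
Now let $X_1,\dots,X_n$, with $n\ge3$, lie in one idempotent class with reference point $Z$. Part (i) gives $ZX_2\cdots X_{n-1}Z=Z$. Expanding the two outer factors, we obtain
$$t(X_1\cdots X_n)\ge t(X_1)\,t(X_n).$$

Apply Theorem B to $\mathcal S/\!\sim$. There are finitely many generators, so induction on the height gives $t\ge t_0>0$ on $\mathcal S$.

If $X\in\mathcal S$ and $f(Xv)<1$, then its reference point also has $f(Zv)<1$, and
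$$1-f(Xv)\ge t_0\,(1-f(Zv)).$$
There are only finitely many triples $(f,v,Z)$, so $P$ is strictly invariant. $\square$

*Proof of (c) ⇒ (d).* Any terminating run gives an invariant polytope, so $\mathcal S$ is bounded. Consider the congruence (3) with $\Gamma=\mathcal S$. By Lemma 2(ii), $X\sim Y$ implies $X\equiv Y$. Hence $\equiv$ has finitely many classes.

It follows that the following statements hold for all large $l$.

- The relations $\equiv_l$ and $\equiv$ coincide on $\mathcal S$.
- We have $\mathcal N_U=\mathcal N(\mathcal C)$ whenever $\mathcal C$ is an idempotent class and $U\in\mathcal C\cap\mathcal S_l$.
- For each idempotent class $\mathcal C$ and each $U\in\mathcal C$, there is $U'\in\mathcal C\cap\mathcal S_l$ with $\|E(U)-E(U')\|<\sigma/d^2$.

The last statement holds because the projectors $E(U)$ form a bounded set, by (6).

Fix such an $l$ for which the algorithm terminates. From now on, $P$, $\mathcal D$ and $\sim$ refer to this run. Let $U\in\mathcal S$ satisfy $U\sim U^2$. All positive powers of $U$ lie in one $\sim$-class, so (6) gives $E(U)\preceq U$.

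The $\equiv$-class $\mathcal C$ of $U$ is also idempotent. Choose $U'$ as above. By (6), both $E(U)$ and $E(U')$ lie in $\mathrm{aff}\,\mathcal C$. Since $\mathcal D$ contains the extra matrices, (1) shows that it contains every point of $\mathrm{aff}\,\mathcal C$ within distance $\sigma/d^2$ of $E(U')$. So $\mathcal D$ contains a neighbourhood of $E(U)$ in $\mathrm{aff}\,\mathcal C$.

The segment from $U$ to $E(U)$ can therefore be prolonged beyond $E(U)$ inside $\mathcal D$. This means that $U\preceq E(U)$. Thus $E(U)\sim U$ for *every* $U\in\mathcal S$ with $U\sim U^2$, and Lemma 2(iii) applies. $\square$

*Proof of (d) ⇒ (a).* Boundedness is clear. Suppose that matrices $X_j\in\mathcal S$ have eigenvalues $\lambda_j\ne1$ with $\lambda_j\to1$. Passing to a subsequence, we may assume that all $X_j$ lie in one $\sim$-class and that $X_j\to X$.

By strict invariance, the inequalities that are strict for the $X_j$ remain strict for $X$. Hence $X\sim X_j$, and $\mu(X)=\mu(X_j)$ by Lemma 2(ii). But continuity of the eigenvalues gives $\mu(X)\ge\mu(X_j)+1$, a contradiction. $\square$

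### 5.2. Compact semigroups with a gap

In this subsection and the next, $\Gamma$ is a compact semigroup containing $I$, with gap $r$ and with $\|X\|\le\beta$ on $\Gamma$. Classes refer to (3). A *constant* is a positive number depending only on $d,\beta,r$. The same convention applies to $O(\cdot)$.

**Lemma 3.** *The function $\mu$ is locally constant on $\Gamma$. The classes are compact and relatively open, and their number is at most a constant $K$.*

*Proof.* The matrices of norm at most $\beta$ with no eigenvalue in $0<|z-1|<r$ form a compact set. On this set, $\mu$ counts the eigenvalues in the disc $|z-1|<r/2$, whose boundary contains none. So $\mu$ is continuous on this set, and hence uniformly continuous.

Since $\|BX-BY\|\le\beta\|X-Y\|$ for $B\in\Gamma$, any two elements of $\Gamma$ closer than a certain constant are equivalent. All the assertions follow. $\square$

The value of $\mu$ is the same throughout a class. For an idempotent class, we call this value the *rank* of the class.

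**Lemma 4.** *There are constants $L$, $\delta_1\le1$ and $\kappa<1$ such that the following hold for every idempotent class $\mathcal C$ of rank $k$.*

*(i) Every idempotent $E\in\mathcal C$ satisfies $EXE=E$ for all $X\in\mathrm{aff}\,\mathcal C$.*

*(ii) If $X,Y,Z\in\mathrm{aff}\,\mathcal C$, and the matrices $X$ and $Z$ have rank at most $k$, then $XYZ=XZ$.*

*(iii) Let $X_i\in\mathrm{aff}\,\mathcal C$ and $U_i\in\mathcal C$ satisfy $\|X_i-U_i\|\le\delta\le\delta_1$. Then the product $Y=X_1\cdots X_n$ satisfies*
$$\|Y-U_1\cdots U_n\|\le L\delta,\qquad \|YUY-Y\|\le Ln^2\kappa^n\quad\text{for all }U\in\mathcal C.$$

*(iv) For $U\in\mathcal C$ we have $U^n\to E(U)\in\mathcal C$. The map $U\mapsto E(U)$ is continuous on $\mathcal C$.*

*Proof.* Being a compact semigroup, $\mathcal C$ contains an idempotent. Let $E$ be any of them. Its rank is $\mu(E)=k$.

(i) For $U\in\mathcal C$, the matrix $EUE\in\mathcal C$ has the eigenvalue 1 with multiplicity $k$. Its powers are bounded, so its fixed space has dimension $k$. That space lies in $\mathrm{Im}\,E$, and therefore equals it. Hence $EUE=E$, and this identity extends to the affine hull.

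(ii) By (i), $XE$ is an idempotent of rank $k$. Its image is therefore $\mathrm{Im}\,X$, so $XEX=X$. Likewise $ZEZ=Z$. By (i) and (4),
$$XYZ=X\cdot E(XYZ)E\cdot Z=XEZ=X\cdot E(XZ)E\cdot Z=XZ.$$

(iii) Let $W=\sum_{U\in\mathcal C}\mathrm{Im}(UE)$ and $W_0=W\cap\ker E$. The space $W$ is invariant under $\mathcal C$ and contains $\mathrm{Im}\,E$, so $\dim W/W_0=k$.

For $U,U'\in\mathcal C$ and $w=U'Ez$, part (i) gives $EUw=Ez=Ew$. Thus $(U-I)W\subset W_0$. In an orthonormal basis adapted to $W_0\subset W$, every $X\in\mathrm{aff}\,\mathcal C$ has the form
$$X=\begin{pmatrix}a&b&c\\0&I_k&g\\0&0&h\end{pmatrix}, \tag{8}$$
where some blocks may be empty.

We first show that products of the outer diagonal blocks decay uniformly. For $U\in\mathcal C$ we have $\mu(U)=k$, so the block $a(U)$ has no eigenvalue in $|z-1|<r$. Estimating the least singular value by means of the determinant gives
$$|(a(U)-I)x|\ge\gamma|x|,\qquad\gamma=r^d(1+\beta)^{-d}.$$
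Let $|x|=1$, let $U_1,\dots,U_n$ be any elements of $\mathcal C$, and put $x_i=a(U_i\cdots U_1)x$. Suppose that $|x_n|>1/2$. Then
$$\frac1{2\beta}<|x_i|\le\beta,\qquad |x_j-x_i|\ge\frac{\gamma}{2\beta}\quad(i<j\le n).$$
A ball contains only boundedly many such separated points. Hence there is an integer constant $n_1$ such that every product of $n_1$ blocks $a(U)$ has norm at most $1/2$.

For a small enough constant $\delta_1$, this bound holds with $3/4$ in place of $1/2$ for the blocks of matrices of $\mathrm{aff}\,\mathcal C$ within $\delta_1$ of $\mathcal C$. A product of $j$ such blocks therefore has norm $O(\kappa^j)$, where $\kappa=(3/4)^{1/n_1}$. The same argument applies to the blocks $h$.

Now index the blocks of $X_i$ by $i$, and put $a^{(i)}=a_1\cdots a_{i-1}$ and $h^{(j)}=h_{j+1}\cdots h_n$. The outer diagonal blocks of $Y$ are $a_1\cdots a_n$ and $h_1\cdots h_n$. Its other blocks are
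$$b=\sum_ia^{(i)}b_i,\qquad g=\sum_jg_jh^{(j)},\qquad c=\sum_ia^{(i)}c_ih^{(i)}+\sum_{i<j}a^{(i)}b_ig_jh^{(j)}. \tag{9}$$
By telescoping, replacing each $X_i$ by $U_i$ changes a product of $j$ outer diagonal blocks by $O(j\kappa^j\delta)$. Summing in (9) gives the first estimate, uniformly in $n$.

For the second estimate, note that
$$c-bg=\sum_ia^{(i)}c_ih^{(i)}-\sum_{i\ge j}a^{(i)}b_ig_jh^{(j)}=O(n^2\kappa^n),$$
since every term contains at least $n-1$ outer diagonal factors. Hence
$$Y=Y_0+O(n^2\kappa^n),\qquad Y_0=\begin{pmatrix}b\\I_k\\0\end{pmatrix}\begin{pmatrix}0&I_k&g\end{pmatrix}.$$
Both $Y$ and $Y_0$ are $O(1)$. By (8), $Y_0UY_0=Y_0$ for every $U\in\mathcal C$. This proves the second estimate.

(iv) Take all $X_i=U$. The sums $b$ and $g$ converge as $n\to\infty$, and hence so does $U^n$. The limit is necessarily $E(U)$, and it lies in the compact set $\mathcal C$. Continuity follows from the first estimate in (iii). $\square$

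The next lemma shows that errors do not accumulate in arbitrary products either.

**Lemma 5.** *There are constants $\Lambda$ and $\delta_0=\delta_1/\Lambda$ with the following property. Let $U_1,\dots,U_n\in\Gamma$. Let each $X_i$ lie in the affine hull of the class of $U_i$, with $\|X_i-U_i\|\le\delta\le\delta_0$. Then*
$$\|X_1\cdots X_n-U_1\cdots U_n\|\le\Lambda\delta.$$

*Proof.* Put $\Lambda=\max\{L,2\beta+1\}^{9K}$, and apply Theorem B to the classes of the $U_i$. At each node, compare the product of the $X_i$ below it with the product of the $U_i$ below it. By (4), the first lies in the affine hull of the class of the second.

Suppose the errors at the children of a node are at most $\eta\le\delta_1$. If the node has two children, its error is at most $(2\beta+1)\eta$. If it has more, its error is at most $L\eta$, by Lemma 4(iii). By induction on the height, all errors are at most $\Lambda\delta\le\delta_1$. $\square$

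### 5.3. Proof of Theorem 1: sufficiency

Let $E\in\Gamma$ be an idempotent of rank $k$. Its class $\mathcal C$ is idempotent. Denote by $\mathcal Q(E)$ the set of matrices (2) built from a regular basis of $\mathcal N(\mathcal C)$.

Since $E+tNE=(E+tN)E$ and $E+tEN=E(E+tN)$, all these matrices lie in $\mathrm{aff}\,\mathcal C$. The same identities show that those with the factor $\tau^{2k+1}$ have rank at most $k$.

**Proposition 1.** *There is a constant $\tau_0$ such that the following holds for $\tau\le\tau_0$. Let $\mathcal E$ be a set of idempotents of $\Gamma$ such that every idempotent of $\Gamma$ is within $\sigma$ of an equivalent member of $\mathcal E$. Let $\mathcal B$ consist of*

- *the matrices of $\mathcal Q(E)$ for all $E\in\mathcal E$, and*
- *any further matrices, each lying in the affine hull of a class and within $2\sigma$ of that class.*

*Then $\mathcal B_n\subset\mathrm{co}\,\mathcal B_{n-1}$ for some $n$ depending only on $d,\beta,r,\tau$. Moreover, every product of matrices from $\mathcal B$ is within $2\beta\Lambda\tau$ of $\Gamma$.*

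*Proof.* We regard the elements of $\mathcal B$ as letters, and give each letter a *centre* in $\Gamma$ and a *level* $p\in\{1,\dots,2d+2\}$.

A letter from $\mathcal Q(E)$ has centre $E$. Its level is the exponent of $\tau$ in (2), and $E$ itself has level $2k+2$. Any other letter has level $2d+2$, and its centre is a nearest point of its class. If a letter has several descriptions, we fix one.

A letter of level $p$ then has three properties.

1. It lies in the affine hull of the class of its centre, within $2\beta\tau^p$ of the centre.
2. Its centre has rank at most $(p-1)/2$.
3. If $p$ is odd, the letter itself has rank at most $(p-1)/2$.

We require $2\beta\tau_0\le\delta_0$. Lemma 5 then gives the last assertion of the proposition.

Call a word *redundant* if its product is a convex combination of products of shorter words. A word with a redundant block of consecutive letters is itself redundant. We construct numbers $n_p$, by descending induction on $p$, such that every word of length $n_p$ whose letters all have level at least $p$ is redundant. For $p=2d+3$ there are no such letters, and we put $n_{2d+3}=1$. The case $p=1$ proves the proposition.

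Choose $s\ge3$ with $Ls^2\kappa^s\le\sigma^2$. By Ramsey's theorem, there is $R$ such that every colouring of the pairs of an $R$-element set with $K$ colours has a monochromatic subset of size $s+1$. Put $n_p=Rn_{p+1}$.

Take a word of length $n_p$ with all levels at least $p$, and cut it into $R$ blocks of equal length. If some block has no letter of level $p$, the induction hypothesis applies. Otherwise, select $R$ positions carrying letters of level $p$. Colour a pair $i<j$ of these positions by the class of the product of the centres at positions $i,\dots,j-1$.

A monochromatic subset gives $s$ adjacent blocks, each starting with a letter of level $p$. Let $Y_1,\dots,Y_s$ be their products, and let $U_1,\dots,U_s$ be the products of their centres. All the $U_i$, and also $U_1U_2$, lie in one class $\mathcal C$. Hence $\mathcal C$ is idempotent, and $Y_i\in\mathrm{aff}\,\mathcal C$ by (4).

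Let $k$ be the rank of $\mathcal C$. By property 2,
$$k=\mu(U_1)\le\mathrm{rank}\,U_1\le(p-1)/2.$$
So there are two cases.

*Case $p=2k+1$.* By property 3, each $Y_i$ has rank at most $k$. Lemma 4(ii) gives $Y_1Y_2Y_3=Y_1Y_3$, so the word is redundant.

*Case $p\ge2k+2$.* Put $Y=Y_1\cdots Y_s$ and $U=U_1\cdots U_s$. Lemma 5 gives
$$\|Y-U\|\le2\beta\Lambda\tau^{2k+2},\qquad\|Y_i-U_i\|\le\delta_1.$$
Lemma 4(iii), applied to the product $U_1\cdots U_s$, gives $\|U\,U^j\,U-U\|\le\sigma^2$ for all $j\ge1$. Letting $j\to\infty$, we obtain $\|E(U)-U\|\le\sigma^2$.

Choose $E\in\mathcal E\cap\mathcal C$ within $\sigma$ of $E(U)$. Then
$$H:=Y-E\in\mathcal N(\mathcal C),\qquad\|H\|=O(\tau^{2k+2}).$$
Since $YEY=E+HE+EH+HEH$, we can write
$$Y=E+HE+EH+G,\qquad G=HEH+(Y-YEY). \tag{10}$$
The matrices $HE=YE-E$ and $EH=EY-E$ lie in $\mathcal N(\mathcal C)$, and hence so does $G$. By Lemma 4(iii),
$$\|G\|\le\beta\|H\|^2+\sigma^2=O(\tau^{4k+4}).$$

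Expand $H=\sum\alpha_iN_i$ and $G=\sum\gamma_iN_i$ in the regular basis used for $\mathcal Q(E)$. By (10), we have $Y\in\mathrm{co}\,\mathcal Q(E)$ as soon as
$$2\tau^{-2k-1}\sum|\alpha_i|+\tau^{-2k-2}\sum|\gamma_i|\le1.$$
By (1), the left side is $O(\tau)$, with a constant that does not depend on $s$. The inequality therefore holds if the constant $\tau_0$ is small enough. So $Y$, which is a product of at least three letters, is a convex combination of single letters. The word is redundant. $\square$

*Proof of (a) ⇒ (b).* Let $\Gamma$ be the closure of $\mathcal S$. It has the same bound $\beta$. It also has the same gap $r$, because the punctured disc in Definition 1 is open. Fix $\tau\le\tau_0$.

By Lemma 3, any two classes of $\Gamma$ are distinguished by some $B\in\mathcal S$, and $\mathcal S$ is dense in every class. There are finitely many classes. So, for all large $l$, the relation $\equiv_l$ coincides with $\equiv$, and $\mathcal S_l\cap\mathcal C$ affinely spans $\mathrm{aff}\,\mathcal C$ for every class $\mathcal C$.

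The extra matrices of the algorithm are then exactly the elements of the sets $\mathcal Q(E)$, with $E$ in
$$\mathcal E=\{E(U):\ U\in\mathcal S_l,\ U\equiv U^2\}.$$
Every idempotent is its own spectral projector. Hence, by Lemma 4(iv) and compactness, $\mathcal E$ satisfies the density assumption of Proposition 1 for all large $l$.

The matrices of $\widetilde{\mathcal M}$ belong to $\Gamma$, so they are admissible further letters. Proposition 1 and Lemma 1 now give termination, with the stated bounds.

The implication (b) ⇒ (c) is trivial, so Theorem 1 is proved. $\square$

### 5.4. Proof of Theorem 2

Let $\Gamma$ be the closure of the semigroup with $I$ adjoined. Its elements do not increase the norm $x\mapsto\max_{X\in\Gamma}|Xx|$. By John's theorem [4], every norm on $\mathbb R^d$ is within a factor $\sqrt d$ of a Euclidean norm. After a linear change of coordinates, we may therefore take $\beta=\sqrt d$.

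Let $\tau\le\tau_0$. In each idempotent class, choose a maximal $\sigma$-separated set of idempotents, and let $\mathcal E$ be the union of these sets.

In each class $\mathcal C$, choose also a maximal $\sigma/d^2$-separated subset. For every point $U$ of this subset, take as further letters $U$ and $U\pm\sigma N$, with $N$ in a regular basis of $\mathcal N(\mathcal C)$.

The resulting set $\mathcal B$ satisfies the assumptions of Proposition 1, and its cardinality is bounded in terms of $d,r,\tau$. By (1), $\Gamma\subset\mathrm{co}\,\mathcal B$. Hence, for any finite spanning set $\mathcal V_0$, the polytope
$$P=\mathrm{co}_s(\mathcal B_{n-1}\mathcal V_0)$$
is invariant under $\Gamma$. Taking $\tau=\tau_0$ and a basis as $\mathcal V_0$ gives the bound $F(d,r)$.

Now let $\Omega$ be an invariant symmetric convex body. Choose $\mathcal V_0\subset\Omega$ with $\mathrm{co}_s(\mathcal V_0)$ as close to $\Omega$ as desired. Then $P$ contains $\mathrm{co}_s(\mathcal V_0)$. By the last assertion of Proposition 1, $P$ lies within distance $2\beta\Lambda\tau\max_{x\in\Omega}|x|$ of $\Omega$. It remains to let $\tau\to0$. $\square$

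### 5.5. Proof of Corollary 2

Interleave the runs of Algorithm (E) over all candidates $\Pi$, all $\tau=2^{-i}$ and all $l$, with the standard basis as $\mathcal V_0$. Every operation can be performed exactly with real algebraic numbers.

Whenever a run terminates, compute the finite semigroup $\mathcal S/\!\sim$ for its polytope, with one representative product for each class. Halt if $E(U)\sim U$ for the representative $U$ of every idempotent class.

If the procedure halts, then $\Pi$ is an s.m.p. by Lemma 1, and $P$ is strictly invariant by Lemma 2(iii). So (a) holds.

Conversely, suppose that the semigroup generated by $\mathcal M/\widehat\rho(\mathcal M)$ is bounded and has a gap. By Theorem 2 and (F2), there is an s.m.p. $\Pi$. For this candidate, a small $\tau$ and all large $l$, the run terminates. The proof of (c) ⇒ (d) shows that, for large $l$, the test succeeds with any choice of representatives.

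Finally, by Remark 1, a matrix $X\in\mathcal S$ has $\rho(X)=1$ exactly when $\mu(X^n)>0$ for some $n\ge1$. By Lemma 2(ii), this property depends only on the $\sim$-class of $X$, so it can be read off from the representatives. The multiplication table of $\mathcal S/\!\sim$ therefore gives the required automaton. $\square$
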